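# LINEAR SWAP REGRET ON THE EUCLIDEAN BALL: POLYNOMIAL RATES REQUIRE NEARLY QUADRATIC MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual externally consistent algorithms keep a vector of cumulative payoffs, while the fixed point algorithms for internal consistency keep a matrix. We show that a state of nearly this larger size is needed for polynomial rates when the actions form the Euclidean unit ball of $\mathbb R^d$ and the deviations are its affine self-maps. For each horizon $T\ge2$ there is a random payoff sequence, drawn in advance, against which every randomized strategy with at most $cd^2/\log^8T$ bits of memory has expected regret at least $cT/\log^4T$. Known algorithms show that both expressions are optimal up to logarithmic factors. The same memory threshold holds for forecasts calibrated against linear tests.

## 1. Presentation

In Sorin (2009), external consistency with $K$ actions is obtained from a state in $\mathbb R^K$, the sum of the past payoffs. Internal consistency is obtained from a $K\times K$ matrix of regrets, by playing an invariant measure. That paper closes by comparing procedures according to their state variable. Here we ask whether the passage from a vector to a matrix can be forced by the problem itself.

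The deviations used in internal regret are affine maps of the simplex into itself, so the criterion extends to any compact convex set of actions. It is then called linear swap regret, and invariant measures are replaced by fixed points. We answer the question for the Euclidean ball.

Let $B$ be the unit ball of $\mathbb R^d$. At stage $t=1,\dots,T$ a predictor chooses $x_t\in B$, then observes $u_t\in B$ and receives $\langle u_t,x_t\rangle$. With $\Phi$ the set of affine maps from $B$ to $B$, the linear swap regret is
$$R_T=\max_{\varphi\in\Phi}\sum_{t=1}^T\langle u_t,\varphi(x_t)-x_t\rangle .$$

**Definition**

A strategy with $m\ge1$ bits of memory consists of a random seed $\omega$, independent of the payoff sequence, and measurable maps $f_t,\psi_t$ such that
$$x_t=f_t(z_t,\omega),\qquad z_{t+1}=\psi_t(z_t,u_t,\omega),\qquad z_t\in\{0,1\}^m,\quad z_1=0 .$$
The seed is private and of arbitrary size. The seed, the date and the computations within a stage are free. Only the state carried from one stage to the next is counted.

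Logarithms are in base 2, and $c,C$ denote positive absolute constants.

**Theorem 1.1.** *There is $c>0$ with the following property. For all $d\ge1$ and $T\ge2$ there is a probability distribution on $B^T$ under which every strategy with*
$$m\le c\,\frac{d^2}{\log^8T}$$
*bits of memory satisfies*
$$E(R_T)\ge c\,\frac{T}{\log^4T}.$$

**Corollary 1.1.** *If a strategy with $m$ bits guarantees $E(R_T)\le\varepsilon T$ on every sequence in $B^T$, where $T\ge2$, then*
$$\log T\ge c\,\min\{\varepsilon^{-1/4},\,(d^2/m)^{1/8}\}.$$

In particular, consider a guarantee $E(R_T)\le d^AT^{1-\beta}$ with $A,\beta>0$ fixed. Taking $T=\lceil d^{(A+1)/\beta}\rceil$ shows that it requires $\Omega(d^2/\log^8d)$ bits.

Two known algorithms, recalled in Section 2, complete the picture. The first has regret $O(\sqrt{dT})$ with $O(d^2\log dT)$ bits. The second has regret $O(T\log\log T/\log T)$ with $d$ times a polylogarithmic number of bits. Thus raising the memory from nearly linear to the threshold of Theorem 1.1 improves the regret by logarithmic factors at most.

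*Earlier work.* The fixed point method on convex sets is due to Stoltz and Lugosi (2007) and to Gordon, Greenwald and Marks (2008). Efficient versions are given by Daskalakis et al. (2025) and Anagnostides et al. (2026). These algorithms maintain a whole matrix.

Lehrer and Solan (2009) proved that finite automata can be approximately consistent. For external regret with $K$ experts, the relation between memory and regret was studied by Srinivas et al. (2022), Peng and Zhang (2023) and Peng and Rubinstein (2023). Their memory lower bounds are at most linear in $K$, as they must be up to logarithms. We know of no earlier lower bound for linear swap regret or calibration that is polynomially larger than the dimension. Quadratic memory thresholds are known for other tasks, notably learning parities (Raz, 2016) and regression (Sharan, Sidford and Valiant, 2019).

Our payoff sequence is indexed by a tree of time intervals. This idea comes from the lower bounds on unrestricted swap regret of Dagan et al. (2024), Peng and Rubinstein (2024) and Daskalakis et al. (2024), which do not involve memory. An unrestricted deviation can treat each node of the tree separately, whereas one matrix cannot do so when $T$ is much larger than $d$. We therefore tie all the nodes of a level together through one hidden Gaussian matrix, and show that a predictor with a small memory cannot exploit this link.

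Section 3 constructs the sequence and Section 4 proves Theorem 1.1. Section 5 treats calibration, and Section 6 discusses the scope of the results.

## 2. Two algorithms

**Notation**

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated scalar product. The operator norm is $\|\cdot\|$. For a real random variable $Y$, let $[Y]_p=(E|Y|^p)^{1/p}$.

The algorithms of this section are known. We include the proofs in order to count their memory. The first follows Gordon, Greenwald and Marks (2008).

**Proposition 2.1.** *For $T\ge2$, a deterministic strategy with $O(d^2\log dT)$ bits guarantees $R_T\le C\sqrt{dT}$.*

**Proof**

Write $\varphi(x)-x=W\tilde x$, where $\tilde x=(x,1)$ and $W$ is a $d\times(d+1)$ matrix. As $\varphi$ ranges over $\Phi$, $W$ ranges over a compact convex set that contains $0$ and on which $|W|^2\le5d$. Let
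$$V(Z)=\max_W\{\langle W,Z\rangle-|W|^2/2\eta\}.$$
The gradient of $V$ is the maximizer, and it is $\eta$-Lipschitz.

Start from $Z=0$. In state $Z$, play a point $x\in B$ with $\nabla V(Z)\tilde x=0$, which exists by Brouwer's theorem. Then add $u\tilde x^\top$ to $Z$. This increment is orthogonal to $\nabla V(Z)$. In continuous time $V$ would therefore be constant, like the potential in Section 5.2 of Sorin (2009). In discrete time it grows by at most $\eta$ per stage.

After each stage, round the entries of $Z$ to multiples of $1/(dT)$. The norms of all the rounding errors add up to at most 2. Hence $R_T\le\eta T+5d/2\eta+4\sqrt{5d}$. Take $\eta=\sqrt{d/T}$. ∎

The second is due to Dagan et al. (2024) and Peng and Rubinstein (2024).

**Proposition 2.2.** *For $T\ge4$, a deterministic strategy with $O(d\log T\log dT)$ bits guarantees $R_T\le CT\log\log T/\log T$.*

**Proof**

Round the coordinates of each $u_t$ towards zero to multiples of $1/(dT)$. This changes the regret by at most 2. Let $D$ be the largest integer with $D^{2D}\le\sqrt T$. For $0\le i\le D$, cut time into $i$-blocks of length $D^{2(D-i)}$.

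For $1\le i\le D$, define an action $y^i$ that is constant on $i$-blocks. Add up the average payoff vectors of the earlier $i$-blocks of the current $(i-1)$-block, divide by $D$, and project on $B$. This is the regularized leader run for $D^2$ steps, so its average external regret on each $(i-1)$-block is at most $1/D$.

Play $(y^1+\dots+y^D)/D$. Since $\varphi(y^i)$ is constant on $i$-blocks, summing over the complete $0$-blocks gives
$$\sum_t\langle u_t,\varphi(y_t^i)\rangle\le\sum_t\langle u_t,y_t^{i+1}\rangle+T/D\qquad(i<D).$$
Averaging over $i$, we get $R_T\le3T/D+2\sqrt T+2$. It suffices to store the running sum of the payoffs and its values at the start of the $D+1$ current blocks. ∎

## 3. A process with hidden matrices

Put
$$n=\lfloor\log T\rfloor,\qquad q=\lfloor d/(n+1)\rfloor,\qquad\theta=\theta_0/n .$$
Here $\theta_0\le1/4$ is a small absolute constant, fixed at the end of Section 4. The constants $C$ below do not depend on it. We assume
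$$1\le m\le\theta^6q^2. \tag{1}$$
This follows from the hypothesis of Theorem 1.1 when $c$ is small enough in terms of $\theta_0$, since then $d\ge n+1$ and $q\ge d/4n$. In particular $q\ge\theta^{-3}$. Let $r=2^s$ be the power of 2 with
$$\theta^2q/2<r\le\theta^2q .$$
Then $2\le r\le q$.

Split the first $(n+1)q$ coordinates of $x\in\mathbb R^d$ into $x^0,\dots,x^n\in\mathbb R^q$. For $j\ge1$ write $x^{[j]}=(x^{j-1},x^j)\in\mathbb R^{2q}$. The payoff vectors will vanish on the remaining coordinates. Fix a unit vector $e\in\mathbb R^q$, identified with $(e,0,\dots,0)\in\mathbb R^d$.

The interval $\{1,\dots,2^n\}$ has level 0. For $1\le j\le n$, each interval of level $j-1$ splits into a left half and a right half, both of level $j$. For an interval $I$ of positive level, $\hat I$ is its parent and $I'$ is the other half of $\hat I$. The interval of level $j$ containing $t$ is $I_j(t)$.

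**Definition**

Take $q\times2q$ matrices $M_1,\dots,M_n$, and a vector $\xi_I\in\mathbb R^q$ for each interval of positive level. All their entries are independent with law $N(0,1/q)$. Let $g_I=e$ at level 0. For $I$ of level $j\ge1$, let
$$g_I=\xi_I+\theta M_jh_I,\qquad h_I=\begin{cases}(g_{\hat I},0)&\text{if $I$ is a left half,}\\ (g_{\hat I},g_{I'})&\text{if $I$ is a right half.}\end{cases}\tag{2}$$
For $t\le2^n$, let $U_t$ have components $U_t^j=g_{I_j(t)}$. The payoff vector $u_t$ is obtained by projecting each component of $U_t$ on the ball of radius 2 and multiplying by
$$\alpha=\frac1{2\sqrt{n+1}} .$$
For $t>2^n$, let $u_t=0$.

Then $u_t\in B$, and $\langle u_t,e\rangle=\alpha$ for $t\le2^n$. Hence $\bar\alpha=\frac1T\sum_t\langle u_t,e\rangle$ is deterministic, and
$$\frac1{32n}\le\bar\alpha^2\le1. \tag{3}$$

We use a standard estimate (Davidson and Szarek, 2001, Theorem II.13). Let $A$ be a $q\times\ell$ matrix with independent $N(0,1/q)$ entries, and let $\tau>0$. Then
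$$P\big(\|A\|>1+\sqrt{\ell/q}+\tau\big)\le\exp(-q\tau^2/2). \tag{4}$$
If $\ell\le q$, the same bound holds for the probability that the least singular value of $A$ is below $1-\sqrt{\ell/q}-\tau$. Consequently, for $p\le24$, one has $[\|A\|]_p\le C$ when $\ell\le2q$, and $[\|A^\top A-\mathrm{Id}\|]_p\le C\sqrt{\ell/q}$ when $\ell\le q$.

The first lemma says that up to $r$ vectors of one level are nearly orthonormal.

**Lemma 3.1.** *Let $\theta_0$ be small enough. Take at most $r$ distinct intervals of level $j$. Let $G$ be the matrix with columns $g_I$ and, if $j\ge1$, let $H$ be the matrix with columns $h_I$. Then*
$$[\|G\|]_{12}\le C,\qquad[\|H\|]_{12}\le C,\qquad[\|G^\top G-\mathrm{Id}\|]_4\le C\theta .$$

**Proof**

The case $j=0$ is clear. Let $b_j$ be the largest value of $[\|G\|]_{12}$ over all such families of level $j$, so that $b_0=1$.

Given a family of level $j\ge1$, let $\hat G$ be the matrix of the vectors attached to its distinct parents. Let $G_L,G_R$ be the matrices of the vectors attached to the left and right halves of these parents, and $\Xi_L,\Xi_R$ the corresponding noise matrices. By (2),
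$$\|G_L\|\le\|\Xi_L\|+\theta\|M_j\|\|\hat G\|,\qquad\|G_R\|\le\|\Xi_R\|+\theta\|M_j\|\big(\|\hat G\|+\|G_L\|\big).$$
The matrices $M_j$, $\hat G$, $\Xi_L$ and $\Xi_R$ are independent. Therefore $b_j\le C+C\theta b_{j-1}$, and $b_j$ is bounded by an absolute constant when $\theta_0$ is small. The second estimate follows from $\|H\|\le\sqrt2\|\hat G\|+\|G_L\|$.

Finally, write $G=\Xi+\theta M_jH$. Then
$$\|G^\top G-\mathrm{Id}\|\le\|\Xi^\top\Xi-\mathrm{Id}\|+\theta\|M_j\|\|H\|\big(\|G\|+\|\Xi\|\big).$$
Apply Hölder's inequality and $\sqrt{r/q}\le\theta$. ∎

The deviation that exposes the predictor is built from the skew-symmetric matrix $S^\circ$ defined by
$$\langle v,S^\circ x\rangle=\sum_{j=1}^n\Big(\langle v^j,M_jx^{[j]}\rangle-\langle x^j,M_jv^{[j]}\rangle\Big).$$
With $\mu=\max_j\|M_j\|$, one has $\|S^\circ\|\le2\sqrt2\,\mu$. Put $S=S^\circ$ if $\mu\le4$, and $S=0$ otherwise. Thus $\|S\|\le12$. The truncations of $S^\circ$ and of $U_t$ have little effect.

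**Lemma 3.2.** *For $t\le2^n$, $\big[\,|\alpha S^\circ U_t-Su_t|\,\big]_2\le C\theta^2$.*

**Proof**

By (4), together with $n\le1/\theta$ and $q\ge\theta^{-3}$,
$$E\big(\mu^4\mathbf 1_{\mu>4}\big)\le Cn\exp(-q/2)\le C\theta^8 .$$
Lemma 3.1 gives $[\alpha|U_t|]_4\le C$. Hence $[\alpha|(S^\circ-S)U_t|]_2\le C\theta^2$.

Next, since $y-1/2\le y^2$ for all real $y$,
$$(|g_I|-2)^+\le(|\xi_I|-3/2)^++\theta^2|M_jh_I|^2 .$$
The right side has $L^2$ norm at most $C\theta^2$, by (4) and Lemma 3.1. Summing the squares over the levels gives $[\,|\alpha U_t-u_t|\,]_2\le C\theta^2$. It remains to use $\|S\|\le12$. ∎

We now describe what a short stretch of the sequence reveals about $M_j$.

**Definition**

For $1\le j\le n$, a *$j$-window* is an interval $P$ of level $\max(j-s,0)$.

A $j$-window contains at most $r$ intervals of level $j$. It contains exactly $r$ unless it is the whole interval $\{1,\dots,2^n\}$.

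Given $j$ and $P$, let $G$ and $H$ have columns $g_I$ and $h_I$, where $I\subset P$ has level $j$. Let $\hat G$ have columns $g_I$, where $I\subset P$ has level $j-1$. Let $\mathcal F_0$ be the $\sigma$-algebra generated by $\omega$ and by the matrices $M_i$ and noises $\xi_I$ of all levels other than $j$. Let $\mathcal F$ be generated by $\mathcal F_0$ and $G$.

**Lemma 3.3.** *The vectors $U_t$ and $u_t$, $t\in P$, are $\mathcal F$-measurable. Given $\mathcal F$, the matrix $M_j$ is Gaussian with mean*
$$\bar M=\theta GH^\top(\mathrm{Id}+\theta^2HH^\top)^{-1}.$$
*For every $\mathcal F$-measurable matrix $N$, the conditional variance of $\langle M_j,N\rangle$ is at most $|N|^2/q$.*

**Proof**

The vectors of level less than $j$ are $\mathcal F_0$-measurable. Those of level greater than $j$ inside $P$ are obtained from $G$ and $\mathcal F_0$ through (2). This proves the first claim.

Condition on $\mathcal F_0$, which is independent of $M_j$ and of the noises of level $j$. Then $H$ is a function of $G$. For fixed $M_j=M$, the map from the noises of level $j$ in $P$ to $G$ is triangular with Jacobian 1. The joint density of $(M_j,G)$ is therefore proportional to
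$$\exp\Big(-\frac q2\big(|M|^2+|G-\theta MH|^2\big)\Big).$$
Up to terms that do not involve $M$, the exponent equals
$$-\frac q2\operatorname{tr}\Big((M-\bar M)(\mathrm{Id}+\theta^2HH^\top)(M-\bar M)^\top\Big).$$
The mean and the bound on the variance follow. ∎

## 4. The lower bound

Fix a strategy with $m$ bits, where $m$ satisfies (1). In view of Section 5 we allow its actions to lie anywhere in $\mathbb R^d$, provided that
$$\sigma^2=\frac1T\sum_{t=1}^TE|x_t|^2<\infty .$$

Let $\gamma_t^j=\langle U_t^j,x_t^j\rangle$ be the weight that the predictor puts on the current vector of level $j$. We will show that $M_j$ contributes about $\theta(\gamma_t^{j-1}-\gamma_t^j)$, on average, to $\langle U_t,S^\circ x_t\rangle$. These contributions telescope. The last weight $\gamma^n$ is small because the vector of level $n$ is new at each stage. The first weight $\gamma^0$ cannot be small unless the regret is large.

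For a $j$-window $P$ with $|P|$ stages, put
$$N_{j,P}=\sum_{t\in P}\Big(U_t^j\,(x_t^{[j]})^\top-x_t^j\,(U_t^{[j]})^\top\Big),\qquad w_{j,P}=\Big(|P|\sum_{t\in P}E|x_t^{[j]}|^2\Big)^{1/2}.$$
By the definition of $S^\circ$,
$$\sum_{t\le2^n}\langle U_t,S^\circ x_t\rangle=\sum_{j,P}\langle M_j,N_{j,P}\rangle . \tag{5}$$
The Cauchy–Schwarz inequality gives
$$\sum_{t\in P}\big[\,|x_t^{[j]}|\,\big]_2\le w_{j,P},\qquad\sum_{j,P}w_{j,P}\le\sqrt{2n}\;T\sigma . \tag{6}$$

In the next two lemmas $j$ and $P$ are fixed and dropped from the notation. The first lemma is the only place where the size of the state matters.

**Lemma 4.1.** $\;|E\langle M_j-\bar M,N\rangle|\le C\theta^2w$.

**Proof**

For $z\in\{0,1\}^m$, let $N(z)$ be the value that $N$ would take if the strategy entered $P$ in state $z$. By Lemma 3.3 each $N(z)$ is $\mathcal F$-measurable. If $P$ starts at stage 1, then $N=N(0)$ and the expectation is zero. We may therefore assume that $P$ contains exactly $r$ intervals of level $j$.

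Let
$$\Lambda=\max_z\frac{|\langle M_j-\bar M,N(z)\rangle|}{|N(z)|},$$
with $0/0=0$. Given $\mathcal F$, this is the largest absolute value of $2^m$ centered Gaussian variables of variance at most $1/q$. So the probability that $\Lambda>\tau$ is at most $2^{m+1}\exp(-q\tau^2/2)$, and
$$[\Lambda]_4\le C\sqrt{m/q}.$$
However the true state depends on $M_j$, we have $|\langle M_j-\bar M,N\rangle|\le\Lambda|N|$.

During $P$, each column of $G$ is used $|P|/r$ times and each column of $\hat G$ is used $2|P|/r$ times. The matrices with columns $(U_t^j)_{t\in P}$ and $(U_t^{j-1})_{t\in P}$ therefore have operator norms $\sqrt{|P|/r}\,\|G\|$ and $\sqrt{2|P|/r}\,\|\hat G\|$. Hence
$$|N|\le2\big(\|G\|+\|\hat G\|\big)\Big(\frac{|P|}r\sum_{t\in P}|x_t^{[j]}|^2\Big)^{1/2}.$$
By Hölder's inequality with exponents $4,4,2$ and Lemma 3.1,
$$E(\Lambda|N|)\le C\sqrt{\frac m{qr}}\;w .$$
Finally $m/(qr)\le2\theta^4$, by (1) and the choice of $r$. ∎

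The action $x_t$ depends only on $\omega$, the matrices, and the noises of the intervals that start before $t$. If $J$ has level $j\ge1$ and starts at stage $t$ or later, then $\xi_J$ is independent of $x_t$. In that case
$$|E\langle g_J,x_t^j\rangle|=\theta\,|E\langle M_jh_J,x_t^j\rangle|\le C\theta\,\big[\,|x_t^j|\,\big]_2 . \tag{7}$$

**Lemma 4.2.** $\;\Big|E\langle\bar M,N\rangle-\theta\sum_{t\in P}E(\gamma_t^{j-1}-\gamma_t^j)\Big|\le C\theta^2w$.

**Proof**

We have $\|\bar M-\theta GH^\top\|\le\theta^3\|G\|\|H\|^3$. Hence
$$|\langle\bar M-\theta GH^\top,N\rangle|\le2\theta^3\|G\|\|H\|^3\sum_{t\in P}|U_t^{[j]}|\,|x_t^{[j]}| .$$
By Lemma 3.1, Hölder's inequality and (6), the right side has expectation at most $C\theta^3w$. It remains to evaluate $\langle GH^\top,N\rangle=\sum_{t\in P}D_t$, where
$$D_t=\langle G^\top U_t^j,H^\top x_t^{[j]}\rangle-\langle G^\top x_t^j,H^\top U_t^{[j]}\rangle .$$

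Fix $t\in P$, and put $I=I_j(t)$ and
$$\kappa=\|G^\top G-\mathrm{Id}\|+\|\hat G^\top\hat G-\mathrm{Id}\| .$$
Let $\delta_J$ be the basis vector indexed by the interval $J\subset P$ of level $j$. The vector $G^\top U_t^j=G^\top G\delta_I$ is within distance $\kappa$ of $\delta_I$. The coordinate $J$ of $H^\top U_t^{[j]}$ is
$$\langle g_{\hat J},g_{\hat I}\rangle+\mathbf 1_{J\text{ right}}\,\langle g_{J'},g_I\rangle .$$
So $H^\top U_t^{[j]}$ is within distance $2\kappa$ of $\delta_I+(1+\mathbf 1_{I\text{ left}})\,\delta_{I'}$.

Substituting these two approximations in $D_t$ yields
$$\langle h_I,x_t^{[j]}\rangle-\langle g_I,x_t^j\rangle-(1+\mathbf 1_{I\text{ left}})\langle g_{I'},x_t^j\rangle .$$
Since $\langle h_I,x_t^{[j]}\rangle=\gamma_t^{j-1}+\mathbf 1_{I\text{ right}}\langle g_{I'},x_t^j\rangle$, we obtain
$$\Big|D_t-\gamma_t^{j-1}+\gamma_t^j+2\cdot\mathbf 1_{I\text{ left}}\langle g_{I'},x_t^j\rangle\Big|\le\kappa\big(\|H\|+2\|G\|\big)|x_t^{[j]}| .$$
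By Lemma 3.1 the right side has expectation at most $C\theta[\,|x_t^{[j]}|\,]_2$. When $I$ is a left half, $I'$ starts after $t$, so (7) applies to the term in $g_{I'}$. Sum over $t$, use (6), and multiply by $\theta$. ∎

Let
$$Q=\frac1T\sum_{t=1}^Tu_tx_t^\top .$$
All our lower bounds come from the following constraint on $Q$.

**Proposition 4.1.** *There is an absolute constant $C_0$ such that, under (1), every strategy with $m$ bits satisfies*
$$\big|E\langle S,Q\rangle-\theta\,E\langle e,Qe\rangle\big|\le C_0\theta^2\sigma .$$

**Proof**

Add the estimates of Lemmas 4.1 and 4.2 over all $j$ and $P$. By (5) and (6),
$$\Big|\sum_{t\le2^n}E\Big(\langle U_t,S^\circ x_t\rangle-\theta\gamma_t^0+\theta\gamma_t^n\Big)\Big|\le C\theta^2\sqrt n\;T\sigma .$$
Since $I_n(t)=\{t\}$, inequality (7) bounds the contribution of the terms $\theta\gamma_t^n$ by $C\theta^2T\sigma$.

Now multiply by $\alpha/T$, and note that $\alpha\sqrt n\le1$ and $\frac\alpha T\sum_{t\le2^n}\gamma_t^0=\langle e,Qe\rangle$. By skew-symmetry and Lemma 3.2, replacing $\alpha\langle U_t,S^\circ x_t\rangle$ by $\langle u_t,Sx_t\rangle$ changes the expected average by at most $C\theta^2\sigma$. ∎

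Small regret imposes incompatible conditions on $Q$.

**Lemma 4.3.** *Suppose that all the $x_t$ lie in $B$, and let $\rho=R_T/T$. Then*
$$\langle S,Q\rangle\le24\sqrt\rho,\qquad\langle e,Qe\rangle\ge\bar\alpha^2/4-\rho .$$

**Proof**

Let $A=S/12$ and $0<\tau\le1$. Since $Ax$ is orthogonal to $x$ and $(1-\tau^2)^2+\tau^2\le1$, the map
$$x\mapsto(1-\tau^2)x+\tau Ax$$
belongs to $\Phi$. Therefore $\tau\langle A,Q\rangle\le\rho+\tau^2$. If $\rho\le1$, letting $\tau$ tend to $\sqrt\rho$ gives $\langle A,Q\rangle\le2\sqrt\rho$. If $\rho>1$, this follows from $\langle A,Q\rangle\le1$.

For the same reason, the map
$$x\mapsto\tau e+(1-\tau^2)\big(x-\langle e,x\rangle e\big)$$
belongs to $\Phi$. It gives $\tau\bar\alpha-\langle e,Qe\rangle-\tau^2\le\rho$. Take $\tau=\bar\alpha/2$. ∎

**Proof of Theorem 1.1**

Fix $\theta_0\le\min\{1/4,\,1/(256C_0)\}$ small enough for Lemma 3.1. Here $\sigma\le1$. By Proposition 4.1, Lemma 4.3, Jensen's inequality and (3),
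$$24\sqrt{E\rho}\ \ge\ E\langle S,Q\rangle\ \ge\ \theta\Big(\frac1{128n}-E\rho\Big)-C_0\theta^2\ \ge\ \frac\theta{256n}-\theta E\rho .$$
Since $0\le\rho\le2$ and $\theta\le1/4$, we have $\theta E\rho\le\sqrt{E\rho}$. Hence
$$25\sqrt{E\rho}\ge\frac{\theta_0}{256n^2},$$
which gives $E(R_T)\ge cT/\log^4T$. ∎

Corollary 1.1 follows: either $m>cd^2/\log^8T$, or the theorem applies and $\varepsilon\ge c/\log^4T$.

## 5. Extensions

Proposition 4.1 also applies when $x_t$ is a forecast of $u_t$. We consider calibration against linear tests, a weak form of the criterion of Foster and Vohra (1998); see Kakade and Foster (2008) and Gopalan et al. (2022).

### 5.1 Calibration in the ball

For forecasts $x_t\in B$, let
$$L_T=\max_{\varphi\in\Phi}\sum_{t=1}^T\langle\varphi(x_t),u_t-x_t\rangle .$$
This is at most the usual calibration score $\sum_x\big|\sum_{t:x_t=x}(u_t-x)\big|$.

We keep the process and the value of $\theta_0$ used above. Consider the four maps
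$$\varphi_1(x)=x,\qquad\varphi_2(x)=e,\qquad\varphi_3(x)=\langle e,x\rangle e,\qquad\varphi_4(x)=Sx/12 .$$

**Lemma 5.1.** *Under (1), every strategy with $m$ bits and bounded actions in $\mathbb R^d$ satisfies*
$$\varepsilon:=\max_{1\le i\le4}\Big|E\,\frac1T\sum_{t=1}^T\langle\varphi_i(x_t),u_t-x_t\rangle\Big|\ge\frac c{n^2}.$$

**Proof**

We may assume $\varepsilon\le1$. The map $\varphi_1$ gives $\sigma^2\le\sigma+1$, so $\sigma\le2$. The map $\varphi_2$ gives $E\frac1T\sum_t\langle e,x_t\rangle\ge\bar\alpha-\varepsilon$. Using $\varphi_3$ and the inequality $y^2\ge2\bar\alpha y-\bar\alpha^2$, we get
$$E\langle e,Qe\rangle\ge E\,\frac1T\sum_t\langle e,x_t\rangle^2-\varepsilon\ge\bar\alpha^2-3\varepsilon .$$
Since $\langle Sx,x\rangle=0$, the map $\varphi_4$ gives $E\langle S,Q\rangle\le12\varepsilon$. By Proposition 4.1 and (3),
$$15\varepsilon\ge\theta\bar\alpha^2-2C_0\theta^2\ge\frac\theta{64n}.$$
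∎

The four maps belong to $\Phi$, and so do their negatives. This proves:

**Theorem 5.1.** *Under the distribution of Theorem 1.1, every forecaster with values in $B$ and $m\le cd^2/\log^8T$ bits satisfies $E(L_T)\ge cT/\log^2T$.*

### 5.2 Finitely many outcomes

At each stage the forecaster now announces $p_t$ in the simplex $\Delta(K)$, then observes an outcome $y_t$, which is one of the $K$ vertices. Memory is counted as before. The error against linear tests is the matrix
$$\Gamma_T=\sum_{t=1}^T(y_t-p_t)\,p_t^\top .$$

With $O(K^2\log KT)$ bits one can guarantee $|\Gamma_T|\le C\sqrt T$, by the fixed point argument of Kakade and Foster (2008) and of Vovk, Takemura and Shafer (2005). Choose $p_t$ such that $\langle\Gamma_{t-1}p_t,y-p_t\rangle\le0$ for all $y\in\Delta(K)$. Then $|\Gamma_t|^2\le|\Gamma_{t-1}|^2+2$, and the state can be rounded as in Proposition 2.1.

**Theorem 5.2.** *For $K\ge2$ and $T\ge2$ there is a distribution on outcome sequences under which every forecaster with $m\le cK^2/\log^8T$ bits satisfies*
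$$E|\Gamma_T|\ge c\,T/K^3 .$$

So a guarantee $E|\Gamma_T|\le K^AT^{1-\beta}$, with $A,\beta>0$ fixed, requires $\Omega(K^2/\log^8K)$ bits at some horizon polynomial in $K$.

**Proof**

Let $d=K-1$, and let $F$ be a $K\times d$ matrix whose columns are orthonormal and orthogonal to the all-ones vector $\mathbf 1$. Draw the process of Section 3. Given this process, draw the $y_t$ independently with means
$$\pi_t=(\mathbf 1+Fu_t)/K\in\Delta(K).$$
Put $x_t=KF^\top p_t$, so that $u_t-x_t=KF^\top(\pi_t-p_t)$. Include in the seed the independent uniform variables used to draw the $y_t$. Then $(x_t)$ is produced by a strategy with $m$ bits that observes $(u_t)$, and Lemma 5.1 applies.

For each $i$ we can write $\varphi_i(x_t)=A_ip_t$, with
$$A_1=KF^\top,\qquad A_2=e\mathbf 1^\top,\qquad A_3=Kee^\top F^\top,\qquad A_4=KSF^\top/12 .$$
All four satisfy $|A_i|\le K^{3/2}$. Given the process and $p_t$, the mean of $y_t$ is $\pi_t$. Therefore
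$$\Big|E\sum_t\langle\varphi_i(x_t),u_t-x_t\rangle\Big|=K\,\big|E\langle FA_i,\Gamma_T\rangle\big|\le K^{5/2}E|\Gamma_T| .$$
Lemma 5.1 now gives $E|\Gamma_T|\ge cT/(n^2K^{5/2})$. Since $m\ge1$, the hypothesis implies $n^2\le\sqrt K$. ∎

## 6. Comments

The restriction on memory is used only at the start of a window. The results therefore remain true for a predictor with unlimited storage who must compress it to $m$ bits once every $r$ stages, where $r$ is of order $d/\log^3T$. The argument in Lemma 4.1 is the usual bound on the bias caused by selecting one of $2^m$ Gaussian statistics, as in Russo and Zou (2016). Applied to a single interval, it would only exclude memory of order $d$. The second factor of $d$ arises because one state has to serve a whole window of nearly orthogonal vectors.

The obstruction comes from rotations. Projected gradient ascent, whose state is one vector, already controls the affine deviations with a symmetric linear part (Cai et al., 2025). The proof also uses the fact that a rotation of the ball through a small angle $\tau$ agrees with a skew-symmetric displacement up to order $\tau^2$. The simplex admits no such family of maps, and we claim no lower bound for ordinary internal regret with $K$ actions.

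The exponents 4 and 8 have not been optimized. We give no bound for horizons beyond $\exp(c(d^2/m)^{1/8})$, and the exact power of $\log T$ attainable with subquadratic memory remains open.

## References

[1] Anagnostides I., Farina G., Fishelson M., Luo H. and J. Schneider, (2026) Swap regret minimization through response-based approachability, arXiv:2602.06264.

[2] Cai Y., Daskalakis C., Luo H., Wei C.-Y. and W. Zheng, (2025) Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games, preprint.

[3] Dagan Y., Daskalakis C., Fishelson M. and N. Golowich, (2024) From external to swap regret 2.0: an efficient reduction for large action spaces, *Proceedings of STOC*; arXiv:2310.19786.

[4] Daskalakis C., Farina G., Fishelson M., Pipis C. and J. Schneider, (2025) Efficient learning and computation of linear correlated equilibrium in general convex games, *Proceedings of STOC*.

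[5] Daskalakis C., Farina G., Golowich N., Sandholm T. and B.H. Zhang, (2024) A lower bound on swap regret in extensive-form games, preprint.

[6] Davidson K.R. and S.J. Szarek, (2001) Local operator theory, random matrices and Banach spaces, *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 317-366.

[7] Foster D. and R. Vohra, (1998) Asymptotic calibration, *Biometrika*, **85**, 379-390.

[8] Gopalan P., Kim M.P., Singhal M. and S. Zhao, (2022) Low-degree multicalibration, *Proceedings of COLT*.

[9] Gordon G.J., Greenwald A. and C. Marks, (2008) No-regret learning in convex games, *Proceedings of ICML*.

[10] Kakade S. and D. Foster, (2008) Deterministic calibration and Nash equilibrium, *Journal of Computer and System Sciences*, **74**, 115-130.

[11] Lehrer E. and E. Solan, (2009) Approachability with bounded memory, *Games and Economic Behavior*, **66**, 995-1004.

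[12] Peng B. and A. Rubinstein, (2023) Near optimal memory-regret tradeoff for online learning, *Proceedings of FOCS*; arXiv:2303.01673.

[13] Peng B. and A. Rubinstein, (2024) Fast swap regret minimization and applications to approximate correlated equilibria, *Proceedings of STOC*; arXiv:2310.19647.

[14] Peng B. and F. Zhang, (2023) Online prediction in sub-linear space, *Proceedings of SODA*; arXiv:2207.07974.

[15] Raz R., (2016) Fast learning requires good memory: a time-space lower bound for parity learning, *Proceedings of FOCS*.

[16] Russo D. and J. Zou, (2016) Controlling bias in adaptive data analysis using information theory, *Proceedings of AISTATS*.

[17] Sharan V., Sidford A. and G. Valiant, (2019) Memory-sample tradeoffs for linear regression with small error, *Proceedings of STOC*.

[18] Sorin S., (2009) Exponential weight algorithm in continuous time, *Mathematical Programming*, **116**, 513-528.

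[19] Srinivas V., Woodruff D.P., Xu Z. and S. Zhou, (2022) Memory bounds for the experts problem, *Proceedings of STOC*.

[20] Stoltz G. and G. Lugosi, (2007) Learning correlated equilibria in games with compact sets of strategies, *Games and Economic Behavior*, **59**, 187-208.

[21] Vovk V., Takemura A. and G. Shafer, (2005) Defensive forecasting, *Proceedings of AISTATS*.
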